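\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{On the number of moments needed for improved estimation
in a conditionally Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\maketitle

\begin{abstract}
A $p$-dimensional mean is to be estimated under quadratic loss from one
observation whose errors are independent, centred and uniformly
nondegenerate. The error laws are unknown and may differ, but their absolute
moments of order $q$ have a known bound. We prove that one estimator improves
on the observation for all means and all such laws if and only if $p\ge3$ and
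\[
q\ \ge\ 1+\frac{p^p}{2^p(p-1)^{p-1}}.
\]
The critical exponent is $59/32$ in dimension three and tends to one
exponentially fast. The estimator is explicit, and the negative statement
holds already for conditionally Gaussian errors. For errors that are merely
uncorrelated, the critical exponent is three in every dimension $p\ge3$. As
applications we obtain improved estimators, with no restriction on the mean,
in an Ornstein--Uhlenbeck--L\'evy regression and under stationary noise with
unknown autocovariance.
\end{abstract}

\noindent{\sl Keywords}: Stein's paradox; Conditionally Gaussian regression;
Unknown noise distribution; Admissibility; Critical moment.

\medskip
\noindent{\sl AMS subject classifications}: Primary: 62C15; Secondary: 62C20, 62J07

\section{Introduction}

Stein \cite{St} and James and Stein \cite{JS} discovered that for $p\ge3$ a
vector $Y\sim\mathcal N_p(\theta,I_p)$ is a worse estimate of its mean than
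$(1-(p-2)/\|Y\|^2)Y$, whatever the value of $\theta$. They also noticed that
normality plays little role. If the covariance is the identity and the fourth
moments of the errors have a known bound, then an estimator
$(1-b/(a+\|Y\|^2))Y$ dominates $Y$ for all such error laws at once.

This observation has been developed in several directions. Brown \cite{Br66}
treated general location families with a known law. Shinozaki \cite{Sh84}
obtained explicit improvements for independent identically distributed errors
in terms of second and fourth moments, and Xu \cite{Xu} for sign-invariant
errors in terms of second and third moments. Other approaches use Skorokhod
embedding \cite{ES} or Stein kernels \cite{FGRS}. An unknown covariance matrix
$D$ is usually handled by means of an independent estimate \cite{BBBCG,Gl}.
Without one, spherical shrinkage requires $\tr D>2\lambda_{max}(D)$ \cite{Bo},
which fails when the variances are very unequal. The related problem of
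improving under a whole family of weighted losses was studied in
\cite{Br75,Sh80}.

Pchelintsev \cite{Pc} considered the model
\begin{equation}\label{model}
Y=\theta+\xi
\end{equation}
with a conditionally Gaussian noise $\xi$. He assumed only a lower bound for
the random covariance matrix and an upper bound for the expectation of its
largest eigenvalue, and showed that
\begin{equation}\label{pch}
\left(1-\frac{c}{\|Y\|}\right)Y
\end{equation}
improves on $Y$. The price is that $\theta$ must lie in a known compact set.

In this paper we ask how little can be known about the noise if the
improvement is to hold on the whole space. For an estimator $\tilde\theta$ and
a noise law $Q$ put
\[
\Delta(\theta,Q)=\E\bigl(\|\tilde\theta-\theta\|^2-\|Y-\theta\|^2\bigr).
\]
This is the difference of the quadratic risks when the variances are finite.
If $\tilde\theta-Y$ is bounded, it is defined for every integrable noise. We
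say that $Y$ is \emph{improvable} over a class $\mathcal Q$ if some estimator
has $\Delta(\theta,Q)<0$ for all $\theta\in\R^p$ and all $Q\in\mathcal Q$. Set
\begin{equation}\label{crit}
\beta_p=\frac{p^p}{2^p(p-1)^{p-1}},\qquad q_p=1+\beta_p .
\end{equation}
Our main result, Corollary \ref{cor:main}, states that over independent,
centred, uniformly nondegenerate errors with a bounded $q$th moment,
\[
Y\ \text{is improvable}\quad\Longleftrightarrow\quad p\ge3\ \text{ and }\ q\ge q_p .
\]
One has $q_3=59/32$, $q_4=43/27$, $q_{10}\approx1.025$ and
$q_p-1\sim e\,p\,2^{-p}$. Since $q_p<2$, Stein's paradox for independent
errors needs neither fourth moments, nor symmetry, nor known or equal
variances. It does not even need a bound on the variances.

The construction starts from \eqref{pch}. Under a centred noise, a shift of
length $c$ towards the origin gains an amount of order $c$ near the origin and
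loses at most $c^2$ elsewhere. If the shift is switched off at distance $L$,
rare large errors cause a further loss of order $cL^{1-q}$. We pay for the
loss in each coordinate by a much smaller shift of the next coordinate, and
continue around a cycle. For $q\le2$ the scheme closes when the equation
$(q-1)z^{p-1}(2-z)=1$ has a root $z>1$, which leads to \eqref{crit}. The
converse shows that every dominating estimator faces the same constraint.

Section \ref{sec:up} gives the estimator and bounds its risk. Section
\ref{sec:low} proves the converse. Section \ref{sec:ou} deals with regression
in continuous time. Section \ref{sec:ar} treats uncorrelated and stationary
errors, for which the critical exponent is three. The technical lemmas are
proved in the Appendix.

\section{The upper bound for the risk}\label{sec:up}

We allow the coordinates to come in groups. Let $Y=(Y_1,\dots,Y_m)$ with
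$m\ge3$, where the vectors $Y_i=\theta_i+\xi_i$ have arbitrary dimensions.
Indices are taken modulo $m$. Let $\mathcal F_i=\sigma\{\xi_j: j\ne i\}$.
Suppose that $\E(\xi_i|\mathcal F_i)=0$ and that, for known positive constants
$\lambda_*$ and $K$ and for every $i$,

\medskip
$(\mathbf C_1)$\quad $\E(\min(\|\xi_i\|^2,1)\,|\,\mathcal F_i)\ge\lambda_*$ a.s.;

\medskip
$(\mathbf C_2)$\quad $\E(\|\xi_i\|^{q_m}\,|\,\mathcal F_i)\le K$ a.s.

\medskip\noindent
For independent groups the conditioning can be omitted. Nothing is assumed
about the dependence within a group.

Write $\br y=1+\|y\|$, $\ell(x)=1+\log x$, $z=2-2/m$ and $\tau=2/(z-1)$. The
function $t^{m-1}(2-t)$ equals $1$ at $t=1$ and attains its maximum over
$t\ge0$ at $t=z>1$. Therefore
\begin{equation}\label{root}
\beta_m(2-z)=z^{1-m},\qquad 0<\beta_m<1 .
\end{equation}
For a constant $A\ge1$ put
\[
P_i=\prod_{k=1}^{m-1}\br{Y_{i+k}}^{z^{-k}},\qquad M_i=AP_i\,\ell(P_i)^\tau .
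\]
These quantities do not involve $Y_i$. Our estimator is
\begin{equation}\label{est}
\theta^*_i=\left(1-\frac{c_i}{\|Y_i\|}\right)Y_i,\qquad
c_i=\frac{1-1/\ell(\br{Y_i})}{M_i+\br{Y_i}^{\beta_m}},
\end{equation}
with $\theta_i^*=0$ if $Y_i=0$. We shall also use the functions
\begin{gather*}
\psi(y)=\left(1-\frac1{\ell(\br y)}\right)\frac{y}{\|y\|},\qquad \psi(0)=0,\\
\omega(y)=\frac1{\br y\,\ell(\br y)^2},\qquad
d_M(y)=\frac1{M(M+\br y^{\beta_m})}.
\end{gather*}

\begin{theorem}\label{th:up}
There is a constant $A_0=A_0(m,\lambda_*,K)$ such that, for $A\ge A_0$, for
every $\theta$ and for every noise law $Q$ satisfying the conditions above,
the estimator \eqref{est} has
\[
\Delta(\theta,Q)\le-\frac{\lambda_*}{42}\sum_{i=1}^m\E\frac{\omega(Y_i)}{M_i}<0 .
\]
\end{theorem}

\begin{proof}
We first separate the gain from the loss in a single group.

\begin{lemma}\label{le:one}
Let $Y=\theta+\xi$, where $\E\xi=0$, $\E\min(\|\xi\|^2,1)\ge\lambda_*$ and
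$\E\|\xi\|^{q_m}\le K$. For $M\ge1$ let $h(y)=\psi(y)/(M+\br y^{\beta_m})$.
Then, with $C_K=1+12K(2+K)$,
\[
\E\bigl(\|h(Y)\|^2-2\xi'h(Y)\bigr)\le-\frac{\lambda_*}{21M}\E\,\omega(Y)+C_K\E\,d_M(Y).
\]
\end{lemma}

This lemma is proved in the Appendix. Since $M_i$ is $\mathcal F_i$-measurable,
we may apply it to the conditional law of $\xi_i$. Summing over $i$ gives
\begin{equation}\label{sum}
\Delta(\theta,Q)\le\sum_{i=1}^m\E\left(-\frac{\lambda_*}{21}\frac{\omega(Y_i)}{M_i}
+C_Kd_{M_i}(Y_i)\right).
\end{equation}

Next we compare the loss in group $i$ with the gain in group $i+1$. Put
$s=\br{Y_i}^{\beta_m}$ and $t=\max(1,s/M_i)$, so that $s\le tM_i$ and
$M_i(M_i+s)\ge tM_i^2$. The definition of $P_i$ and \eqref{root} give the
identity
\begin{equation}\label{cycle}
\br{Y_{i+1}}P_{i+1}=P_i^z\,s^{2-z}.
\end{equation}
As $\br{Y_{i+1}}\le P_i^z$, we have $\ell(\br{Y_{i+1}})\le2\ell(P_i)$. From
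$P_{i+1}\le P_i^z(tM_i)^{2-z}$ and $\ell(P_i)\le P_i$ we get
\[
\ell(P_{i+1})\le1+(2+\tau)\log P_i+\log t+\log A\le(2+\tau)\ell(P_i)\ell(t)\ell(A).
\]
Now use \eqref{cycle} and the equality $z\tau=\tau+2$. The powers of $P_i$ and
of $\ell(P_i)$ cancel, and
\begin{align*}
\frac{d_{M_i}(Y_i)}{\omega(Y_{i+1})/M_{i+1}}
&\le\frac{AP_i^z(tM_i)^{2-z}\,\ell(P_{i+1})^\tau\,\ell(\br{Y_{i+1}})^2}{tM_i^2}\\
&\le4(2+\tau)^\tau\,\frac{\ell(t)^\tau}{t^{z-1}}\,\frac{\ell(A)^\tau}{A^{z-1}} .
\end{align*}
Because $z>1$, the function $\ell(x)^\tau/x^{z-1}$ is bounded on $[1,\infty)$
and tends to zero at infinity. So for $A\ge A_0$ the last expression is at
most $\lambda_*/(42C_K)$, whatever the value of $t$. Substituting this in
\eqref{sum} and summing around the cycle proves the theorem.
\end{proof}

The gain is uniform on compact sets, and in high dimension it is proportional
to $p$ under any moment bound of order greater than one.

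\begin{corollary}
Let $q>1$, and choose $m\ge3$ with $q_m\le q$. Let $p\ge m$, and let the scalar
errors be independent and centred, with $\E\min(\xi_i^2,1)\ge\lambda_*$ and
$\E|\xi_i|^q\le K$. Then there is an estimator with $\Delta(\theta,Q)<0$ for all
$\theta$ and all such $Q$, which for every $d>0$ satisfies
\[
\Delta(\theta,Q)\le-cp\quad\text{whenever}\quad\sum_i|\theta_i|\le dp .
\]
Here $c>0$ depends only on $m,\lambda_*,K$ and $d$.
\end{corollary}

\begin{proof}
Apply \eqref{est} separately to $\lfloor p/m\rfloor$ disjoint batches of $m$
coordinates, using $\E|\xi_i|^{q_m}\le1+K$. In at least half of the batches
$\sum|\theta_i|\le4dm$. With probability at least $1/2$, all errors in a given
batch are at most $2m(1+K)$ in absolute value. By Theorem \ref{th:up}, each of
these batches contributes a gain bounded away from zero.
\end{proof}

\section{Admissibility below the critical exponent}\label{sec:low}

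Let $Z\sim\mathcal N_p(0,I_p)$. For $q>0$ and $K>1$ denote by
$\mathcal G_{q,K}$ the class of laws of $(\sigma_1Z_1,\dots,\sigma_pZ_p)$,
where the $\sigma_i\ge1$ are independent of each other and of $Z$, take at
most two values each, and satisfy $\E\sigma_i^q\le K$. These noises are
conditionally Gaussian and have finite moments of all orders.

\begin{theorem}\label{th:low}
Let $p\ge3$, $q<q_p$ and $K>1$. If an estimator $\tilde\theta=Y+g(Y)$ has
$\Delta(\theta,Q)\le0$ for all $\theta\in\R^p$ and $Q\in\mathcal G_{q,K}$, then
$g=0$ almost everywhere. In particular, $Y$ is admissible.
\end{theorem}

\begin{proof}
The class shrinks as $q$ grows, so we may assume that $1<q<q_p$. As in
\cite{HL,St}, we pass to the bias function. Put
\[
b(\theta)=\E g(\theta+Z),\qquad
W(\theta)=-2\E Z'g(\theta+Z)=-2\operatorname{div}b(\theta).
\]
Domination under the standard normal law gives $\E\|g(\theta+Z)\|^2\le W(\theta)$.
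Then $W\le2\sqrt{pW}$ by the Cauchy--Schwarz inequality, and so
\begin{equation}\label{bias}
\|b(\theta)\|^2\le\E\|g(\theta+Z)\|^2\le W(\theta)\le4p .
\end{equation}
The function $b$ is smooth and has bounded first derivatives. By \eqref{bias}
it is enough to show that $W\equiv0$.

Suppose that $\eta$ is independent of $Z$ and that domination holds under the
law of $Z+\eta$. Conditioning on $\eta$ and discarding $\|g\|^2$, we obtain
\begin{equation}\label{extra}
2\E\,\eta'b(\theta+\eta)\le\E W(\theta+\eta).
\end{equation}

For $L\in(0,\infty)^p$ let
$\mu_L=\mathcal N_p(0,\operatorname{diag}(L_1^2,\dots,L_p^2))$, and define
\[
w(L)=\int W\,d\mu_L,\qquad
G_i(L)=-L_i\int\partial_ib_i\,d\mu_L=-\int\frac{\theta_i}{L_i}\,b_i(\theta)\,d\mu_L .
\]
By these definitions and \eqref{bias},
\begin{equation}\label{flux}
w(L)=2\sum_{i=1}^p\frac{G_i(L)}{L_i},\qquad |G_i(L)|\le\sqrt{w(L)} .
\end{equation}
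One may think of $w(L)$ as the average gain on a box with sides $L_i$, and of
$G_i(L)$ as the inward shift at its $i$th pair of faces. The next lemma, proved
in the Appendix, says that a gain on one box forces a gain on a longer box. Let
$L[i,y]$ denote the vector $L$ with its $i$th entry replaced by $y$.

\begin{lemma}\label{le:box}
Under the assumptions of the theorem, let $0<q-1<\beta<1$ and $W\not\equiv0$.
Then there are $L_0>1$ and a function $v:[L_0,\infty)^p\to(0,1)$, nonincreasing
in each variable, with the following property. For every $L$ there are an
index $i$ and a number $y$ such that
\[
L_i\le y^\beta\le\frac1{L_iv(L)},\qquad y^\beta v(L[i,y])\ge L_iv(L).
\]
\end{lemma}

Assume that $W\not\equiv0$ and fix $\beta\in(q-1,\beta_p)$. Start from
$L=(L_0,\dots,L_0)$ and repeatedly replace $L$ by the vector $L[i,y]$ provided
by the lemma. We follow the quantity
\[
\Phi=\frac{u^p}{t_1\cdots t_p},\qquad u=-\log v(L),\quad t_j=\log L_j .
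\]
In one step put $r=u-t_i$ and $x=\beta\log y$. By the lemma and the
monotonicity of $v$, the new values $\hat u$ and $\hat t_i$ satisfy
\[
t_i\le x\le r,\qquad \hat t_i=x/\beta,\qquad u\le\hat u\le r+x .
\]
Hence $\hat\Phi/\Phi\le\beta f(x)/f(t_i)$, where $f(x)=(r+x)^p/x$. The function
$f$ decreases up to the point $r/(p-1)$ and increases afterwards. Therefore
$f(x)\le\max(f(t_i),f(r))$, and
\[
\frac{f(r)}{f(t_i)}\le\frac{f(r)}{f(r/(p-1))}=\frac{2^p(p-1)^{p-1}}{p^p}=\frac1{\beta_p}.
\]
Thus $\hat\Phi\le(\beta/\beta_p)\Phi$ at every step, and $\Phi$ tends to zero.

On the other hand, $u$ never decreases from its initial value $u_0>0$. At any
stage each $t_j$ is either equal to $\log L_0$ or at most $u/\beta$. It follows
that $\Phi\ge\min(\beta,u_0/\log L_0)^p$ throughout. This contradiction proves
the theorem.
\end{proof}

\begin{corollary}\label{cor:main}
Let $q>0$, and let $\mathcal Q$ be a class of noise laws with independent
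centred coordinates such that
\[
\inf_{Q\in\mathcal Q}\min_i\E\min(\xi_i^2,1)>0,\qquad
\sup_{Q\in\mathcal Q}\max_i\E|\xi_i|^q<\infty .
\]
Suppose that $\mathcal Q$ contains $\mathcal G_{q,K}$ for some $K>1$. Then $Y$ is
improvable over $\mathcal Q$ if and only if $p\ge3$ and $q\ge q_p$.
\end{corollary}

\begin{proof}
For $p\ge3$ use Theorem \ref{th:up} with $m=p$ and Theorem \ref{th:low}. For
$p\le2$ the estimator $Y$ is admissible under the standard normal law
\cite{HL,St}.
\end{proof}

\begin{remark}
The number $p^p/(p-1)^{p-1}$ also governs the problem of searching for a point
on $p$ rays \cite{BCR}, where a cyclic strategy is likewise optimal. Product
potentials similar to $\Phi$ have been used for lower bounds in that problem
\cite{KW}.
\end{remark}

\section{Improved estimation in an Ornstein--Uhlenbeck--L\'evy regression}\label{sec:ou}

Suppose that the continuous time model of \cite{Pc} is observed in $m\ge3$
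independent channels,
\begin{equation}\label{ou}
dy^i_t=\sum_{j=1}^k\theta_{ij}\phi_j(t)\,dt+d\xi^i_t,\qquad
d\xi^i_t=a_i\xi^i_t\,dt+du^i_t,\qquad 0\le t\le n .
\end{equation}
Here $n$ is a positive integer, $\xi_0^i=0$, and the $\phi_j$ are bounded,
one-periodic and orthonormal on $[0,1]$. The process $u^i$ is a centred L\'evy
process with Brownian coefficient $\varrho_i$ and L\'evy measure $\Pi_i$. The
nuisance parameters may differ between channels. We assume only known bounds
\[
-a^*\le a_i\le0,\qquad 0<\varrho_*\le\varrho_i\le\varrho^*,\qquad
\int\min(x^2,|x|^{q_m})\,\Pi_i(dx)\le\Pi^* .
\]
The jumps may thus be asymmetric, of infinite activity and of infinite
variance. Let $Y_i$ be the vector of least squares estimates
$n^{-1}\int_0^n\phi_j\,dy^i$, $1\le j\le k$.

\begin{theorem}\label{th:ou}
There is a constant $A$, depending only on $m$, $n$, the regressors and the
bounds above, for which \eqref{est} improves on the least squares estimator
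for all $\theta\in\R^{mk}$ and all values of the nuisance parameters.
\end{theorem}

\begin{proof}
We omit the index $i$. The error in the $j$th coordinate is
$n^{-1}\int_0^nf_j\,du$, where
\[
f_j(s)=\phi_j(s)+a\int_s^ne^{a(t-s)}\phi_j(t)\,dt,\qquad |f_j|\le2\sup|\phi_j| .
\]
It is centred. The Brownian part and the compensated jumps of size at most one
contribute a term with bounded second moment. By the Burkholder--Davis--Gundy
inequality and $q_m\le2$, the remaining term has $q_m$th absolute moment at most
\[
C\int_0^n|f_j|^{q_m}ds\int_{|x|>1}|x|^{q_m}\,\Pi(dx).
\]
This gives $(\mathbf C_2)$.

Further, $\phi_j(s)=f_j(s)-a\int_s^nf_j(t)\,dt$, so
$\int_0^nf_j^2\,ds\ge n/(1+a^*n)^2$. The error therefore has an independent
Gaussian summand with variance at least $\varrho_*^2/(n(1+a^*n)^2)$. Its density
is then uniformly bounded, which gives $(\mathbf C_1)$. It remains to apply
Theorem \ref{th:up}.
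\end{proof}

\begin{remark}
We have not used the lower bound $\varrho^2/n$ for the variance stated in
\cite[Lemma 6.1]{Pc}, because it can fail for $a<0$. With $\phi_1=1$ and no
jumps the variance is $\varrho^2(1-e^{2an})/(2|a|n^2)$.
\end{remark}

\section{Improved estimation under uncorrelated and autoregressive noise}\label{sec:ar}

If independence is weakened to absence of correlation, a single rare event can
move all coordinates at once, and the critical exponent changes.

Fix an orthogonal decomposition $\R^p=E_1\oplus E_2$ with $\dim E_1\ge2$ and
$\dim E_2\ge1$. For $q\ge2$ and $K>\E\|Z\|^q$ let $\mathcal U_{q,K}$ be the class
of centred laws with $\E\|\xi\|^q\le K$ whose covariance matrix has the form
$D=D_1\oplus D_2\ge I_p$. The blocks $D_1$ and $D_2$ are unknown.

\begin{theorem}\label{th:unc}
The estimator $Y$ is improvable over $\mathcal U_{q,K}$ if and only if $q\ge3$.
For $q<3$, an estimator that has $\Delta\le0$ for all $\theta$ and all laws in
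$\mathcal U_{q,K}$ with covariance proportional to $I_p$ equals $Y$ almost
everywhere.
\end{theorem}

\begin{proof}
Let $q\ge3$. Then $D\le\varkappa I_p$ with $\varkappa=K^{2/q}$. We use a vector
field which is constructed explicitly in the Appendix.

\begin{lemma}\label{le:field}
For every $\varkappa\ge1$ there are a smooth map $F:\R^p\to\R^p$ and positive
constants $c,C$ such that $\|\nabla^jF(x)\|\le C\br x^{-1-j}$ for $j=0,1,2$, and
\[
\tr(D\nabla F(x))\ge c\br x^{-2}
\]
whenever $I_p\le D=D_1\oplus D_2\le\varkappa I_p$.
\end{lemma}

Below, $C$ may change from line to line. For all $x$ and $h$,
\[
\|F(x+h)-F(x)-\nabla F(x)h\|\le C\|h\|^2\br x^{-2}.
\]
This follows from Taylor's formula if $\|h\|\le\br x/2$, and from the bounds on
$F$ and $\nabla F$ otherwise. Also $\|F(x+h)\|\le C\br h/\br x$. For $A\ge1$ take
\begin{equation}\label{est2}
\theta^*=Y-A^{-2}F(Y/A).
\end{equation}
The two bounds, with $x=\theta/A$ and $h=\xi/A$, yield
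\[
\Delta(\theta,Q)\le\br{\theta/A}^{-2}
\Bigl(-2cA^{-3}+CA^{-4}\,\E\bigl(\|\xi\|^3+\br\xi^2\bigr)\Bigr).
\]
For large $A$ this is negative on the whole class.

Now let $q<3$, and let $Y+g(Y)$ be an estimator as in the second assertion. We
use $b$, $W$ and $w$ from Section \ref{sec:low}. Take $L\ge1$ and an orthonormal
basis $(e_j)$. Let $\eta$ be uniform on $\{\pm Le_j\}$ with probability
$\kappa L^{-q}$, and zero otherwise. The covariance of $Z+\eta$ is proportional
to $I_p$, and for a small fixed $\kappa>0$
\[
\E\|Z+\eta\|^q\le\E\|Z\|^q+\kappa\,\E\br Z^q\le K .
\]
Fix $x\in\R^p$. Inequality \eqref{extra} at $\theta=x-Le_1$, together with
\eqref{bias}, gives
\begin{equation}\label{far}
e_1'b(x)\le\sum_\nu\|b(x+L\nu)\|+\frac p\kappa L^{q-1}W(x-Le_1)+\frac{4p^2}{L},
\end{equation}
where $\nu$ runs over the $2p-1$ nonzero vectors $\pm e_j-e_1$.

Let the basis be Haar distributed, and let $L$ be independent of it and uniform
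on $[T,2T]$, where $T\ge\br x$. Each of the points $x+L\nu$ and $x-Le_1$ then has
a density at most $C$ times that of $\mu_{(T,\dots,T)}$. By \eqref{flux},
$w(T,\dots,T)\le4p^2/T^2$. The right side of \eqref{far} is nonnegative, so it
also bounds the positive part of the left side. Taking expectations and using
$\|b\|^2\le W$, we get
\[
\|b(x)\|\le C(T^{-1}+T^{q-3}).
\]
Letting $T\to\infty$ shows that $b\equiv0$. Hence $W\equiv0$, and $g=0$ almost
everywhere by \eqref{bias}.
\end{proof}

\begin{corollary}
Let $p\ge3$. The estimator $Y$ is improvable over the class of all centred,
second order stationary sequences $(\xi_1,\dots,\xi_p)$ with covariance at least
$\lambda_*I_p$ and $\E|\xi_k|^3\le K$.
\end{corollary}

\begin{proof}
A symmetric Toeplitz matrix commutes with the reversal of coordinates. It is
therefore block diagonal with respect to the subspaces of even and odd vectors,
whose dimensions are $\lceil p/2\rceil\ge2$ and $\lfloor p/2\rfloor\ge1$. Rescale
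$Y$ and apply Theorem \ref{th:unc}.
\end{proof}

In particular, consider the stationary Gaussian autoregression
$\xi_k=a\xi_{k-1}+\varepsilon_k$ with unit innovation variance and unknown
$|a|\le\alpha<1$. Its covariance is at least $I_p/4$, so $Y$ is improvable on
all of $\R^p$ exactly when $p\ge3$. The result of \cite[Section 4]{Pc} requires
a compact parameter set and $p>(1-\alpha)^{-2}$.

\section{Conclusions}

We have found the exact moment condition under which Stein's improvement can be
achieved without knowledge of the error laws. The critical exponent is $q_p<2$
for independent errors and three for uncorrelated errors. In both cases
improvement is possible at the critical exponent itself. The bounded shift
\eqref{pch}, applied cyclically with a data dependent length, attains the
threshold $q_p$ and needs no compact parameter set.

We have not optimized the constants $A$ in \eqref{est} and \eqref{est2}, and the
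gains guaranteed by our proofs are numerically small. For groups of dimension
greater than one we have proved only that the exponent $q_m$ is sufficient.

\section{Appendix}

\subsection{Proof of Lemma \ref{le:one}}

Write $\beta=\beta_m$ and $h=\psi/M-r$, where
\[
r(y)=\psi(y)\,k(\br y^\beta),\qquad k(s)=\frac{s}{M(M+s)} .
\]
Since $\|\psi\|\le1$, we have $\|h\|^2\le d_M$. It remains to estimate
$J=\E\xi'\psi(Y)$ and $\E\xi'r(Y)$.

\emph{The gain.} The radial profile $\Psi(\rho)=1-1/\ell(1+\rho)$ of $\psi$ is
concave, vanishes at zero and satisfies $\Psi'(\|y\|)=\omega(y)$. The symmetric
matrix $\nabla\psi(y)$ has radial eigenvalue $\Psi'(\|y\|)$ and tangential
eigenvalue $\Psi(\|y\|)/\|y\|$. Hence
\[
\omega(y)I\le\nabla\psi(y)\le2\br y^{-1}I .
\]
The values of $\omega$ at points at distance at most one differ by a factor of
at most $2(1+\log2)^2<6$. Integrating over the part of the segment
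$[\theta,\theta+x]$ within distance one of a chosen endpoint, we obtain
\[
x'\bigl(\psi(\theta+x)-\psi(\theta)\bigr)\ge
\tfrac16\min(\|x\|^2,1)\max\bigl(\omega(\theta),\omega(\theta+x)\bigr).
\]
As $\E\xi=0$, this gives $\omega(\theta)\le6J/\lambda_*$ and
$\E(\omega(Y);\|\xi\|>1)\le6J$. Moreover,
$\E(\omega(Y);\|\xi\|\le1)\le6\omega(\theta)$. Since $\lambda_*\le1$, we conclude
that
\begin{equation}\label{gain}
J\ge\frac{\lambda_*}{42}\,\E\,\omega(Y).
\end{equation}

\emph{The loss.} We claim that for all $x$
\begin{equation}\label{holder}
\|r(\theta+x)-r(\theta)\|\le6\|x\|^\beta d_M(\theta).
\end{equation}
As $k'(s)=(M+s)^{-2}$, one has $\|\nabla r(y)\|\le3\br y^{\beta-1}d_M(y)$. If
$\|x\|\le\br\theta/2$, this is at most $6\br\theta^{\beta-1}d_M(\theta)$ on the
segment $[\theta,\theta+x]$, and \eqref{holder} follows. If $\|x\|>\br\theta/2$,
then both $\br\theta$ and $\br{\theta+x}$ are at most $3\|x\|$. Since $k$
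increases, both $\|r(\theta)\|$ and $\|r(\theta+x)\|$ are then at most
$k((3\|x\|)^\beta)\le3\|x\|^\beta d_M(\theta)$. This proves the claim.

By \eqref{holder} and $\E\xi=0$, we have $|\E\xi'r(Y)|\le6Kd_M(\theta)$. Finally,
$d_M(Y)\ge d_M(\theta)\br\xi^{-\beta}$ and $\E\br\xi^\beta\le2+K$, so Jensen's
inequality gives $d_M(\theta)\le(2+K)\E\,d_M(Y)$. Together with \eqref{gain} this
proves the lemma. \qed

\subsection{Proof of Lemma \ref{le:box}}

\emph{Step 1: the shift is almost monotone.} Let $\kappa=\min(1,(K-1)/2)$ and
$s\ge1$. With probability $\kappa s^{-q}$ let $\eta$ be an $\mathcal N(0,s^2)$
multiple of the $i$th coordinate vector, and otherwise let $\eta=0$. The law of
$Z+\eta$ belongs to $\mathcal G_{q,K}$, because
$\E\sigma_i^q\le1+\kappa s^{-q}(1+s^2)^{q/2}\le K$. Denote by $H_s$ the
convolution with $\mathcal N(0,s^2)$ in the $i$th variable. After integration by
parts, \eqref{extra} gives
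\begin{equation}\label{mono}
H_s\partial_ib_i\le\frac{s^{q-2}}{2\kappa}\,(W+H_sW).
\end{equation}

\emph{Step 2: doubling one side.} Choose $\alpha\in(0,1)$ with
$\beta_0:=1-\alpha(2-q)<\beta$, and put $\Lambda(y)=(1-y^{2\alpha-2})^{-1/2}$.
Take $L_0>1$ so large that for all $y\ge L_0$
\begin{equation}\label{L0}
y^\alpha\le\frac y2,\qquad \prod_{k\ge0}\Lambda(2^ky)\le2,\qquad
\frac{32p}{\kappa}\sum_{k\ge0}(2^ky)^{\beta_0-\beta}\le\frac12 .
\end{equation}
Fix $i$ and the entries $L_j$, $j\ne i$. Write $G(y)=G_i(L[i,y])$ and
$w(y)=w(L[i,y])$. Let $\varphi_y$ be the $\mathcal N(0,y^2)$ density. For
$y\ge L_0$ set $s=y^\alpha$ and
\[
\chi=2\Lambda(y)\,y\,\varphi_{\sqrt{4y^2-s^2}}-y\,\varphi_{\sqrt{y^2-s^2}} .
\]
At the origin the second term equals $\Lambda(y)/\sqrt{2\pi}$ and the first is at
least as large. The first term also has the larger variance, so $\chi\ge0$.
Furthermore,
\[
H_s\chi=2\Lambda(y)\,y\,\varphi_{2y}-y\,\varphi_y,\qquad
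\chi+H_s\chi\le6\Lambda(y)\,y\,\varphi_{2y}\le8y\,\varphi_{2y}.
\]
Integrate \eqref{mono} against
$\chi(\theta_i)\prod_{j\ne i}\varphi_{L_j}(\theta_j)$ and move $H_s$ onto $\chi$.
The result is
\[
G(y)-\Lambda(y)G(2y)\le\frac4\kappa\,y^{\beta_0}w(2y).
\]
Iterating, and using \eqref{flux} and \eqref{L0}, we obtain for every $n\ge0$
\begin{equation}\label{iter}
G(y)\le2\sqrt{w(2^ny)}+\frac8\kappa\sum_{k=0}^{n-1}(2^ky)^{\beta_0}w(2^{k+1}y).
\end{equation}

\emph{Step 3: choice of the longer box.} Define
\[
v(L)=(16p)^{-2}\sup\{w(N):\ N_j\ge L_j\ \text{for all}\ j\}.
\]
This function is nonincreasing in each variable. It is less than one by
\eqref{bias}, and positive because $W$ is continuous, nonnegative and not
identically zero.

Given $L$, choose $N\ge L$ for which $w(N)$ is at least half of the supremum. By
\eqref{flux} there is an index $i$ with
\[
G_i(N)\ge\frac{N_iw(N)}{2p}\ge\frac{(16p)^2}{4p}\,L_iv(L).
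\]
Put $y_k=2^kN_i$. For $T\ge L_i$ let $n\ge0$ be the least integer with
$y_n\ge T$. Apply \eqref{iter} at the point $N$. By the definition of $v$ and the
last inequality in \eqref{L0},
\begin{equation}\label{key}
L_iv(L)\le\frac12\sqrt{v(L[i,T])}+\frac12\max_{k<n}\,y_k^\beta\,v(L[i,y_k]),
\end{equation}
where an empty maximum is zero.

For $T=L_i$ we have $n=0$, and \eqref{key} shows that $L_i^2v(L)\le1$. We may
therefore take $T=(L_iv(L))^{-1/\beta}\ge L_i$. By \eqref{key}, either
$\sqrt{v(L[i,T])}\ge L_iv(L)$, in which case we put $y=T$, or the maximum is at
least $L_iv(L)$, in which case we let $y$ be a maximizing $y_k$. In both cases
\[
L_i\le y\le T,\qquad y^\beta v(L[i,y])\ge L_iv(L).
\]
Since $v(L[i,y])\le v(L)$, the last inequality also gives $y^\beta\ge L_i$. \qed

\subsection{Proof of Lemma \ref{le:field}}

Write $x=(x_1,x_2)\in E_1\oplus E_2$. Let $\epsilon=1/(8\varkappa)$, and choose
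$\delta\in(0,1)$ so small that
$(\epsilon/(4\delta^2))^\epsilon\ge8\varkappa/\epsilon$. In particular
$\delta^2\le\epsilon/4$. Put
\begin{gather*}
r_1^2=1+\|x_1\|^2+\delta^2\|x_2\|^2,\qquad r_2^2=1+\|x_2\|^2+\delta^2\|x_1\|^2,\\
f_1=r_1^{-1-3\epsilon}r_2^{-1+3\epsilon},\qquad
f_2=r_1^{-1-\epsilon}r_2^{-1+\epsilon},\qquad F(x)=(f_1x_1,f_2x_2).
\end{gather*}
Replacing the constant $1$ in $r_1^2$ and $r_2^2$ by $x_0^2$ turns $F$ into a
smooth function on $\R^{p+1}\setminus\{0\}$, homogeneous of degree $-1$. This
gives the bounds on $F$ and its derivatives.

Let $U_1=\delta^2\|x_1\|^2/r_2^2$ and $U_2=\delta^2\|x_2\|^2/r_1^2$. Both numbers
lie in $[0,1]$. Differentiation gives $\tr(D\nabla F)=f_1B_1+f_2B_2$, where
\begin{align*}
B_1&\ge\tr D_1-\lambda_{max}(D_1)(1+3\epsilon+U_1)\ge1-\varkappa(3\epsilon+U_1),\\
B_2&\ge\tr D_2-\lambda_{max}(D_2)(1-\epsilon+2U_2)\ge\lambda_{max}(D_2)(\epsilon-2U_2).
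\end{align*}
In the first line we used, as in \cite{Pc}, that
$\tr D_1-\lambda_{max}(D_1)\ge1$ when $\dim E_1\ge2$. Thus $B_i\ge-2\varkappa$
always, and $B_i\ge\epsilon/2$ if $U_i\le\epsilon/4$.

Since $U_1U_2\le\delta^4$, at most one of the $U_i$ exceeds $\epsilon/4$. If
$U_1>\epsilon/4$, then
\[
f_2/f_1=(r_1/r_2)^{2\epsilon}\ge(U_1/\delta^2)^\epsilon\ge8\varkappa/\epsilon ,
\]
so that $f_1B_1+f_2B_2\ge\epsilon f_2/4$. If $U_2>\epsilon/4$, the same argument
gives the lower bound $\epsilon f_1/4$. In every case, therefore,
\[
\tr(D\nabla F)\ge\frac\epsilon4\min(f_1,f_2)\ge\frac\epsilon4\br x^{-2},
\]
where the last step uses $r_1,r_2\le\br x$. \qed

\begin{thebibliography}{99}

\bibitem{BCR}
R.A. Baeza-Yates, J.C. Culberson, G.J.E. Rawlins, Searching in the plane,
Inform. and Comput. 106 (1993) 234--252.

\bibitem{BBBCG}
J. Berger, M.E. Bock, L.D. Brown, G. Casella, L. Gleser, Minimax estimation of a
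normal mean vector for arbitrary quadratic loss and unknown covariance matrix,
Ann. Statist. 5 (1977) 763--771.

\bibitem{Bo}
M.E. Bock, Minimax estimators of the mean of a multivariate normal distribution,
Ann. Statist. 3 (1975) 209--218.

\bibitem{Br66}
L.D. Brown, On the admissibility of invariant estimators of one or more location
parameters, Ann. Math. Statist. 37 (1966) 1087--1136.

\bibitem{Br75}
L.D. Brown, Estimation with incompletely specified loss functions (the case of
several location parameters), J. Amer. Statist. Assoc. 70 (1975) 417--427.

\bibitem{ES}
S.N. Evans, P.B. Stark, Shrinkage estimators, Skorokhod's problem and stochastic
integration by parts, Ann. Statist. 24 (1996) 809--815.

\bibitem{FGRS}
M. Fathi, L. Goldstein, G. Reinert, A. Saumard, Relaxing the Gaussian assumption
in shrinkage and SURE in high dimension, Ann. Statist. 50 (2022) 2737--2766.

\bibitem{Gl}
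L.J. Gleser, Minimax estimators of a normal mean vector for arbitrary quadratic
loss and unknown covariance matrix, Ann. Statist. 14 (1986) 1625--1633.

\bibitem{HL}
J.L. Hodges, E.L. Lehmann, Some applications of the Cram\'er--Rao inequality, in:
Proc. Second Berkeley Symp. Math. Statist. Probab., 1951, pp. 13--22.

\bibitem{JS}
W. James, C. Stein, Estimation with quadratic loss, in: Proc. Fourth Berkeley
Symp. Math. Statist. Probab., Vol. 1, 1961, pp. 361--379.

\bibitem{KW}
A. Kupavskii, E. Welzl, Lower bounds for searching robots, some faulty, in: Proc.
ACM Symposium on Principles of Distributed Computing, 2018.

\bibitem{Pc}
E. Pchelintsev, On improved estimation in a conditionally Gaussian regression,
arXiv preprint, May 2011.

\bibitem{Sh80}
N. Shinozaki, Estimation of a multivariate normal mean with a class of quadratic
loss functions, J. Amer. Statist. Assoc. 75 (1980) 973--976.

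\bibitem{Sh84}
N. Shinozaki, Simultaneous estimation of location parameters under quadratic
loss, Ann. Statist. 12 (1984) 322--335.

\bibitem{St}
C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate
normal distribution, in: Proc. Third Berkeley Symp. Math. Statist. Probab.,
Vol. 1, 1956, pp. 197--206.

\bibitem{Xu}
J.-L. Xu, Simultaneous estimation of location parameters for sign-invariant
distributions, Ann. Statist. 25 (1997) 2259--2272.

\end{thebibliography}
\end{document}
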